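# ASYMPTOTICALLY SHARP ERROR BOUNDS FOR SOLVING LEAST SQUARES PROBLEMS BY MODIFIED GRAM–SCHMIDT ORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The worst-case effect of rounding errors is studied for the modified Gram–Schmidt solution of an $m\times n$ least squares problem $\min\|b-Ax\|_2$. The computed solution is exact for data in which $b$ and each column of $A$ have a relative perturbation of at most $f$ machine units. To first order in the machine unit, and for $A$ of full numerical rank, it is shown that one can take

$$f=n+\tfrac12\ln n+8\qquad\text{or}\qquad f=m\Big(\frac{\ln n}{2\pi}+8\Big),$$

according as inner products are accumulated in double precision or summed in single precision in a fixed order. The second value replaces the known bound of order $mn$. Examples in binary arithmetic show that, as $n\to\infty$, neither leading term can be reduced, the second for summation from left to right. With no hypothesis on the condition of $A$, the first-order single precision bound is $O(m\sqrt n)$, and for $m\ge2n$ this order is attained.

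*Key words:* Least squares, orthogonalization, backward error, triangular truncation.

## 1. Introduction.

Consider a real $m\times n$ matrix $A=(a_1,\dots,a_n)$, $2\le n\le m$, and a real vector $b$. If $A$ has rank $n$, the least squares solution and its residual are $x=A^+b$ and $r=b-Ax$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_E$ for the Frobenius norm, and put

$$\kappa=\|A\|_E\|A^+\|,\qquad \chi=\|b\|+\|A\|_E\|x\|+\kappa\|r\|.$$

By [2, (7.6)], a change in the data with $\|\delta A\|_E\le\varepsilon\|A\|_E$ and $\|\delta b\|\le\varepsilon\|b\|$ gives, as $\varepsilon\kappa\to0$,

$$\|\delta x\|\le(1+O(\varepsilon\kappa))\,\varepsilon\|A^+\|\chi,\qquad \|\delta r\|\le(1+O(\varepsilon\kappa))\,\varepsilon\chi. \tag{1.1}$$

Let $u$ be the machine unit. Björck [2] proved that, if $A$ is not too ill-conditioned and inner products are accumulated in double precision, the errors of the modified Gram–Schmidt method obey bounds of the form (1.1) with $\varepsilon\approx2n^{3/2}u$. In single precision his estimates acquire a further factor of order $m$, although his bound for the loss of orthogonality contains only $m\sqrt n$.

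Björck and Paige [3] later proved that the method is backward stable. They used Sheffield's observation that it is a Householder reduction of $A$ bordered by $n$ zero rows. In single precision this gives a columnwise backward error of order $mnu$; see Higham [6, Theorem 19.13 and §20.3]. With double precision accumulation the same equivalence gives the order $nu$, the classical Householder bounds being about $13nu$ (see the survey in [5, §4.2.1]). Connolly and Higham [4] reduce $mn$ to $\sqrt{mn}$ for Householder transformations, under probabilistic assumptions on the rounding errors. For a different algorithm, a compensated Givens method for square systems, He, Chae and Ryu [5] obtain a normwise backward error of about $2nu$.

In this paper the algorithm of [2] is left unchanged and no statistical assumption is made. Our results for the worst-case backward error, in machine units and to first order in $u$, are as follows.

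| Inner products | Matrix | Upper bound | Lower bound |
|---|---|---|---|
| double precision | full numerical rank, or any if $m\ge n+2$ | $n+\frac12\ln n+8$ | $n-2$ |
| single precision, fixed order | full numerical rank | $\frac{m}{2\pi}\ln n+8m$ | $\frac m{2\pi}(\ln n-2\ln\ln n-O(1))$ |
| single precision | any | $O(m\sqrt n)$ | $m\sqrt n/310$ if $m\ge2n\ge8$ |

Full numerical rank means condition (3.5) below. The last two lower bounds are for summation from left to right. For full numerical rank, the first two rows apply also to the factor $\varepsilon/u$ in the forward bounds (1.1).

The main result is the second row. It rests on estimating together all the inner products that act on one column. Their errors combine as a sum of squares, and their partial sums are governed by the triangular part of a matrix of norm close to one. Taking the triangular part increases a norm by at most a logarithmic factor [1], [7].

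## 2. Description of the algorithm.

We use the form without square roots given in [2], and mark computed quantities by bars. Put $a_{n+1}=b$ and $\bar a_j^{(1)}=a_j$. For $k=1,\dots,n$, take $\bar q_k'=\bar a_k^{(k)}$ and compute, for $k<j\le n+1$,

$$\bar d_k=\mathrm{fl}(\bar q_k'^T\bar q_k'),\qquad
\bar r_{kj}'=\mathrm{fl}\big(\mathrm{fl}(\bar q_k'^T\bar a_j^{(k)})/\bar d_k\big),\qquad
\bar a_j^{(k+1)}=\mathrm{fl}(\bar a_j^{(k)}-\bar r_{kj}'\bar q_k'). \tag{2.1}$$

If $\bar q_k'=0$, the multipliers $\bar r_{kj}'$ are set to zero. The computed residual is $\bar r=\bar a_{n+1}^{(n+1)}$, and the computed solution is given by

$$\bar x_k=\mathrm{fl}\Big(\bar r_{k,n+1}'-\sum_{j=k+1}^n\bar r_{kj}'\bar x_j\Big),\qquad k=n,\dots,1. \tag{2.2}$$

Each expression in (2.2) is evaluated as an inner product of length at most $n$.

A run with column pivoting is a run of (2.1) on a permuted matrix. Our upper bounds therefore hold for every pivoting strategy. The examples in section 8 use no pivoting.

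## 3. Basic definitions for the error analysis.

The data are $t$-digit binary floating point numbers, $u=2^{-t}$, and rounding is to nearest. Overflow and underflow are excluded, so that

$$|\mathrm{fl}(\xi)-\xi|\le u\min(|\xi|,|\mathrm{fl}(\xi)|). \tag{3.1}$$

We assume throughout that $mu\le0.005$. Inner products of length at most $m$ then satisfy

$$|\mathrm{fl}(v^Tw)-v^Tw|\le u|v^Tw|+\alpha|v|^T|w|, \tag{3.2}$$

where ([2, (3.2)–(3.3)], [6, §3.1])

$$\alpha=\begin{cases}1.59\,mu^2&\text{for double precision accumulation,}\\ 1.01\,mu&\text{for single precision in any order,}\\ 1.01(1+\lceil\log_2m\rceil)u&\text{for single precision with pairwise summation.}\end{cases}$$

In single precision the first term on the right of (3.2) may be omitted, and the bound applies also to every partial sum. We say that the summation has a *fixed order* if all the inner products $\bar q_k'^T\bar a_j^{(k)}$ use the same arrangement of terms and parentheses. Left-to-right, blocked and pairwise summation are examples.

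Define

$$\varepsilon_1=(n+\tfrac12\ln n+8)u+5\sqrt n\,\alpha, \tag{3.3}$$

$$\varepsilon_2=m\Big(\frac{\ln n}{2\pi}+8\Big)u. \tag{3.4}$$

We call $\varepsilon$ *admissible* if $\varepsilon=\varepsilon_1$, or if $\varepsilon=\varepsilon_2$ and single precision with a fixed order is used. In the latter case we take $\alpha=1.01mu$. Our condition of full numerical rank is

$$\operatorname{rank}A=n,\qquad\beta=\varepsilon\kappa\le1/40. \tag{3.5}$$

It is assumed only where stated.

For the analysis we normalize exactly:

$$q_k=\bar q_k'/\|\bar q_k'\|,\qquad r_{kk}=\|\bar q_k'\|,\qquad r_{kj}=\|\bar q_k'\|\,\bar r_{kj}'\quad(j>k),$$

with $q_k=0$ if $\bar q_k'=0$. Let $Q=(q_1,\dots,q_n)$, let $R=(r_{kj})$ be upper triangular of order $n$, and let $y_k=r_{k,n+1}$. The symbol $(v;w)$ means $v$ placed above $w$, and $e_k$ is a coordinate vector.

## 4. Errors in a sequence of projections.

Fix a column $j$, $1\le j\le n+1$, and write $w_k=\bar a_j^{(k)}$. For $k<j$ put $c_k=r_{kj}$, and define the errors in the subtraction, the multiplier and the inner product by

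$$w_{k+1}=w_k-c_kq_k+\delta_k,\qquad c_k=q_k^Tw_k+\phi_k,\qquad
\frac{\mathrm{fl}(\bar q_k'^Tw_k)}{\|\bar q_k'\|}=q_k^Tw_k+\psi_k. \tag{4.1}$$

All three errors are zero when $q_k=0$. The vectors $c,\phi,\psi$ are filled out with zeros to length $n$ when needed. Finally put

$$z_k=(c_1,\dots,c_{k-1},0,\dots,0;\,w_k)\in\mathbb R^{n+m},\qquad M=\max_{k\le j}\|z_k\|.$$

Thus $\|c\|$ and all $\|w_k\|$ are at most $M$.

**LEMMA 4.1.** *We have*

$$\sum_{k<j}\|\delta_k\|\le(n+\tfrac12\ln n+\tfrac12)uM\le1.5\,nuM, \tag{4.2}$$

$$\|\phi\|\le\|\psi\|+(1+u)(2u+\alpha)M, \tag{4.3}$$

$$\|\phi\|\le1.01\big(3u+(1+\sqrt n)\alpha\big)M. \tag{4.4}$$

*Proof.* We may suppose $M>0$. By (3.1), $\|\delta_k\|\le u(\|w_{k+1}\|+|c_k|)$. Moreover

$$\|w_{k+1}\|\le\Big(M^2-\sum_{l\le k}c_l^2\Big)^{1/2}\le M-\frac1{2M}\sum_{l\le k}c_l^2 .$$

Summing over $k$, and then maximizing over each $|c_l|$, gives

$$\sum_{k<j}\|\delta_k\|\le u\sum_{l<j}\Big(M+|c_l|-\frac{(j-l)c_l^2}{2M}\Big)\le uM\sum_{l<j}\Big(1+\frac1{2(j-l)}\Big).$$

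This proves (4.2).

For $q_k\ne0$ we have $\bar d_k=\|\bar q_k'\|^2(1+\theta)$ with $|\theta|\le u+\alpha$. Including the division,

$$c_k(1+\theta)(1+\theta')=q_k^Tw_k+\psi_k,\qquad|\theta'|\le u.$$

Hence $|\phi_k|\le|\psi_k|+(1+u)(2u+\alpha)|c_k|$, which gives (4.3). By (3.2),

$$\|\psi\|\le u\|c-\phi\|+\sqrt n\,\alpha M\le u\|\phi\|+(u+\sqrt n\,\alpha)M.$$

Substitution in (4.3) gives (4.4), since $(1+u)/(1-u)\le1.01$. ∎

In single precision (4.4) is of order $m\sqrt n\,uM$. To improve it we need the following known estimate for triangular truncation. The constant $1/\pi$ is due to Angelos, Cowen and Narayan [1], and the cotangent sum occurs in Mathias [7]. We include a proof of the form needed here.

**LEMMA 4.2.** *If $\mathcal L(B)$ is the strictly lower triangular part of a matrix $B$ of order at most $n$, then*

$$\|\mathcal L(B)\|\le(\pi^{-1}\ln n+1.64)\|B\|.$$

*Proof.* Put $\theta_l=(2l-1)\pi/n$, $1\le l\le n$. For integers $d\ge1$,

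$$\cot(\theta/2)\sin d\theta=1+2\cos\theta+\dots+2\cos(d-1)\theta+\cos d\theta .$$

Since $\sum_l\cos d\theta_l=0$ for $0<d<n$, it follows that

$$\operatorname{sgn}d=\frac1n\sum_{l=1}^n\cot(\theta_l/2)\sin d\theta_l,\qquad|d|<n.$$

The matrix with entries $b_{ik}\sin((i-k)\theta)$ equals $(DBD^*-D^*BD)/(2\sqrt{-1})$ for a unitary diagonal $D$, so its norm is at most $\|B\|$. Therefore $B'=(b_{ik}\operatorname{sgn}(i-k))$ satisfies

$$\|B'\|\le\frac{\|B\|}n\sum_{l=1}^n|\cot(\theta_l/2)|\le\frac{4\|B\|}\pi\sum_{l\le n/2}\frac1{2l-1}\le\frac{4+2\ln n}{\pi}\|B\|.$$

Now use $2\mathcal L(B)=B-\operatorname{diag}B+B'$. ∎

**LEMMA 4.3.** *Let single precision with a fixed order be used, and let $m\sqrt n\,u\le1/320$. If $\omega\ge1$ and $\|(q_1,\dots,q_{j-1})\|^2\le\omega$, then*

$$\|\phi\|\le\omega\Big(\frac{\ln n}{2\pi}+4.6\Big)muM. \tag{4.5}$$

*Proof.* Take $\alpha=1.01mu$. Each of the $m-1$ additions in an inner product forms a sum over a set of rows. Let $\Pi_i$ be the coordinate projector onto the set belonging to addition $i$. *Because the order is fixed, $\Pi_i$ does not depend on $k$.* Define

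$$s^{(i)}=(q_k^T\Pi_iw_k)_{k<j}.$$

The error of a computed inner product is the sum of the errors committed in its multiplications and additions (compare [6, §4.2]). After division by $\|\bar q_k'\|$, the multiplications contribute at most $uM$, and the computed result of addition $i$ has modulus at most $|s_k^{(i)}|+\alpha M$. By (3.1),

$$\|\psi\|\le u\sum_{i=1}^{m-1}\|s^{(i)}\|+\sqrt n\,u(1+m\alpha)M\le u\sum_{i=1}^{m-1}\|s^{(i)}\|+0.72\,muM. \tag{4.6}$$

Let $W=(q_1,\dots,q_{j-1})$ and $J=2\Pi_i-I$, so that $\|J\|=1$. From (4.1),

$$w_k=a_j-\sum_{l<k}c_lq_l+\sum_{l<k}\delta_l .$$

Consequently

$$2s^{(i)}=(c-\phi)+W^TJa_j-\mathcal L(W^TJW)\,c+\zeta,\qquad\|\zeta\|\le\sqrt n\sum_l\|\delta_l\|.$$

Under our hypothesis, (4.2) and (4.4) give $\|\zeta\|\le0.005M$ and $\|\phi\|\le0.01M$. Lemma 4.2 now yields

$$\|s^{(i)}\|\le\omega\Big(\frac{\ln n}{2\pi}+1.83\Big)M.$$

Insert this in (4.6) and use (4.3), whose last term is at most $2.02\,muM$. Since $1.83+0.72+2.02<4.6$, we obtain (4.5). ∎

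## 5. Errors in the factorization.

As in [3], introduce the reflections

$$v_k=(-e_k;q_k),\qquad P_k=I-v_kv_k^T,\qquad P=P_1\cdots P_n=\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix},$$

where $P_{11}$ has order $n$. If $q_k=0$ we take $v_k=0$ instead. The matrix $P$ is orthogonal, whether or not the $q_k$ are orthogonal.

An identity of the form (5.1) below is the basis of [3]. What we need in addition is (5.2), in which the multiplier errors enter only through their Euclidean norm.

**LEMMA 5.1.** *Let $\varepsilon_1<1$. There are an upper triangular $\tilde R$ and a vector $\tilde y$ such that $\tilde R\bar x=\tilde y$ and*

$$P\begin{pmatrix}\tilde R&\tilde y\\0&\bar r\end{pmatrix}=\begin{pmatrix}0&0\\A&b\end{pmatrix}+F. \tag{5.1}$$

*In the notation of section 4, column $j$ of $F$ is*

$$Fe_j=(P-I)(\phi;0)+h,\qquad\|h\|\le\sum_{k<j}\|\delta_k\|+\rho M, \tag{5.2}$$

*where $\rho=1.01\max(u,\alpha)$. Furthermore*

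$$2\|\phi\|+\|h\|\le\varepsilon_1M,\qquad M\le\|a_j\|/(1-\varepsilon_1). \tag{5.3}$$

*Proof.* For $k\le n$ we have $P_ke_k=e_k+v_k$, and $P_le_k=e_k$ when $l\ne k$. Hence

$$P_1\cdots P_{k-1}v_k=(P-I)e_k. \tag{5.4}$$

The relations (4.1) say that $z_{k+1}=P_kz_k-\phi_kv_k+(0;\delta_k)$. Multiply by $P_1\cdots P_k$, use $P_kv_k=-v_k$ and (5.4), and sum. For $k<j$ this gives

$$P_1\cdots P_kz_{k+1}=(0;a_j)+(P-I)\sum_{l\le k}\phi_le_l+\sum_{l\le k}P_1\cdots P_l(0;\delta_l). \tag{5.5}$$

If $j\le n$, then $w_j=r_{jj}q_j$, so $z_j=P_j\cdots P_n(Re_j;0)$. If $j=n+1$, then $z_j=(y;\bar r)$. Thus (5.5) with $k=j-1$ proves (5.1) and (5.2) with $R,y$ in place of $\tilde R,\tilde y$, and without the term $\rho M$.

Next apply (3.2) to (2.2). The first error term in (3.2) multiplies the exact value by a factor $1+\theta$, $|\theta|\le u$. Dividing by this factor, and multiplying row $k$ by $r_{kk}$, we get

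$$(R+\delta R)\bar x=y+\delta y,\qquad|\delta R|\le\rho|R|,\quad|\delta y|\le\rho|y|. \tag{5.6}$$

Put $\tilde R=R+\delta R$ and $\tilde y=y+\delta y$. Column $j$ of $(R,y)$ has norm at most $M$, so this change adds at most $\rho M$ to $\|h\|$.

Finally, Lemma 4.1 gives

$$2\|\phi\|+\sum_k\|\delta_k\|+\rho M\le\big[(n+\tfrac12\ln n+7.57)u+(2.02\sqrt n+3.03)\alpha\big]M\le\varepsilon_1M.$$

Taking norms in (5.5) then shows that $M\le\|a_j\|+\varepsilon_1M$. ∎

## 6. Orthogonality of the computed vectors.

Lemma 4.3 requires a bound for the norm of the matrix of vectors already computed. We obtain it together with the error bound, by induction over the columns. The relation between $P$ and $Q$ used for this purpose comes from [3].

**LEMMA 6.1.** *Let $\varepsilon$ be admissible, assume (3.5), and put $\eta=(1+4\beta)\varepsilon$. Then*

$$\|\phi\|+\|h\|\le\eta\|a_j\| \tag{6.1}$$

*for every column $j\le n+1$, and*

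$$\|P_{11}\|\le1.2\beta,\qquad\|\tilde R^{-1}\|\le(1+1.2\beta)\|A^+\|,\qquad\|I-Q^TQ\|\le2.4\beta. \tag{6.2}$$

*Proof.* We first note that $\varepsilon_1\le1.1\beta$, so that Lemma 5.1 applies. This is clear if $\varepsilon=\varepsilon_1$. If $\varepsilon=\varepsilon_2$, then $\kappa\ge\sqrt n$ and $n+\frac12\ln n+8\le3.7n^{3/2}$ give

$$m\sqrt n\,u\le\beta/8\le1/320,\qquad\varepsilon_1\le8.75\,m\sqrt n\,u\le1.1\beta.$$

Put $\gamma=\eta\kappa\le1.1\beta$, and suppose that (6.1) holds for the first $k$ columns, $k\le n$. Let $A_k,Q_k$ consist of the first $k$ columns of $A,Q$, and let $\tilde R_k$ be the leading block of $\tilde R$ of order $k$.

By (5.4), the first $k$ columns of $P-I$ lie in the span of $v_1,\dots,v_k$. Hence the first $k$ columns of $P$ have the form $(S;0;V)$, with $S$ of order $k$ and

$$V=Q_k(I-S),\qquad V^TV=I-S^TS. \tag{6.3}$$

From (5.1), (5.2) and (6.1),

$$\|V\tilde R_k-A_k\|\le\eta\|A\|_E,\qquad\|S\tilde R_k\|\le(1+\|S\|)\eta\|A\|_E .$$

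Since $\|V\|\le1$, the first inequality shows that $\tilde R_k$ is nonsingular, with

$$\|\tilde R_k^{-1}\|\le\|A^+\|/(1-\gamma)\le(1+1.2\beta)\|A^+\|.$$

The second then gives $\|S\|\le\gamma/(1-2\gamma)\le1.2\beta$. With $U=S(I-S)^{-1}$, (6.3) implies $Q_k^TQ_k=I+U+U^T$. Therefore

$$\|I-Q_k^TQ_k\|\le\frac{2\gamma}{1-3\gamma}\le2.4\beta. \tag{6.4}$$

We now prove (6.1) for column $j=k+1$. The argument also covers $j=1$, where there are no previous vectors. If $\varepsilon=\varepsilon_1$, the claim follows from (5.3). If $\varepsilon=\varepsilon_2$, then (6.4) allows us to use Lemma 4.3 with $\omega=1+2.4\beta$. Also $\|h\|\le2.53\,muM$ by (4.2) and (5.2). Thus

$$\|\phi\|+\|h\|\le(1+2.4\beta)\varepsilon_2M\le\frac{1+2.4\beta}{1-1.1\beta}\,\varepsilon_2\|a_j\|\le\eta\|a_j\|.$$

This completes the induction, and the case $k=n$ gives (6.2). ∎

## 7. Errors in the computed solution.

The first theorem makes no assumption on the rank or condition of $A$.

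**THEOREM 1.** *Let $mu\le0.005$ and $\varepsilon_1<1$. Then $\bar x$ is an exact least squares solution for data $A+\delta A$, $b+\delta b$ such that, with $a_{n+1}=b$,*

$$\|\delta a_j\|\le\frac{\sqrt2\,\varepsilon_1}{1-\varepsilon_1}\|a_j\|,\qquad1\le j\le n+1.$$

*If $m\ge n+2$, the factor $\sqrt2$ may be omitted.*

*Proof.* Put $C=(A,b)$, $\hat C=(0;C)+F$ and $\xi=(-\bar x;1)$. By (5.1), the vector

$$s=\hat C\xi=P(0;\bar r) \tag{7.1}$$

is orthogonal to the first $n$ columns of $\hat C$. By (5.2) and (5.3), $\|Fe_j\|\le\varepsilon_1\|a_j\|/(1-\varepsilon_1)$. It remains to remove the $n$ additional rows. We use a correction of rank one, in the spirit of a lemma of Kiełbasiński and Schwetlick [6, Lemma 20.6].

Partition $F=(F_1;F_2)$ and $s=(s_1;s_2)$ after row $n$, and set

$$(\delta A,\delta b)=F_2+KF_1. \tag{7.2}$$

The residual of $\bar x$ for these data is $s_2+Ks_1$. There are three cases.

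- If $s_1=0$, take $K=0$.
- If $s_1\ne0$ and $\|s_2\|\le\|s_1\|$, take $K=-s_2s_1^T/\|s_1\|^2$. The residual is then zero.
- If $0<\|s_1\|<\|s_2\|$, take $K=s_2s_1^T/\|s_2\|^2$. The residual is a multiple of $s_2$, and $s_2^T(C+F_2+KF_1)=s^T\hat C$.

In each case the normal equations hold and $\|K\|\le1$. Hence $\|\delta a_j\|\le\sqrt2\|Fe_j\|$.

If $m\ge n+2$, there is a unit vector $(0;w)$ orthogonal to the range of $(0;C)$. Choose an orthogonal matrix $Z$ which fixes this range pointwise and maps the component of $s$ orthogonal to it onto a multiple of $(0;w)$. Replacing $F,s$ by $ZF,Zs$ preserves the column norms of $F$, the relation $s=\hat C\xi$ and the orthogonality of $s$ to the first $n$ columns of $\hat C$. It also makes $s_1=0$, so we can take $K=0$. ∎

We can now prove the main result.

**THEOREM 2.** *Let $mu\le0.005$. Let $\varepsilon=\varepsilon_1$, or let $\varepsilon=\varepsilon_2$ if single precision with a fixed order is used. Suppose that $A$ has rank $n$ and that $\beta=\varepsilon\kappa\le1/40$. Then $\bar x$ is the exact least squares solution for data $A+\delta A$, $b+\delta b$ with*

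$$\|\delta a_j\|\le(1+7\beta)\varepsilon\|a_j\|\quad(1\le j\le n),\qquad\|\delta b\|\le(1+7\beta)\varepsilon\|b\|. \tag{7.3}$$

*The computed solution and residual satisfy*

$$\|\bar x-x\|\le(1+7\beta)\varepsilon\|A^+\|\chi,\qquad\|\bar r-r\|\le(1+7\beta)\varepsilon\chi. \tag{7.4}$$

*Proof.* Put $G=P^TF=(G_1;G_2)$, partitioned like $F$. Its column $j$ is $(I-P^T)(\phi;0)+P^Th$. By (5.2) and Lemma 6.1,

$$\|F_1e_j\|,\ \|G_1e_j\|\le(1+1.2\beta)\eta\|a_j\|,\qquad\|F_2e_j\|,\ \|G_2e_j\|\le\eta\|a_j\|. \tag{7.5}$$

In (7.2) we now choose

$$K=P_{21}(P_{21}^TP_{21})^{-1}P_{11}^T.$$

Since $P_{21}^TP_{21}=I-P_{11}^TP_{11}$, this matrix exists and $\|K\|\le1.21\beta$. By (5.1), the columns of $A+\delta A$ lie in the range of $P_{21}$. The residual $s_2+Ks_1$ is orthogonal to that range, because (7.1) gives

$$P_{21}^T(s_2+Ks_1)=P_{21}^Ts_2+P_{11}^Ts_1=0.$$

Thus $\bar x$ solves the perturbed problem. By (7.5), $\|\delta a_j\|\le(1+1.25\beta)\eta\|a_j\|$ for $j\le n+1$, which proves (7.3).

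For (7.4), multiply (5.1) on the left by $P^T$ and on the right by $(-x;1)$. This gives

$$\tilde R(\bar x-x)=P_{21}^Tr+g_1,\qquad\bar r=P_{22}^Tr+g_2,$$

where, by (7.5), both $g_i=G_i(-x;1)$ have norm at most $(1+1.2\beta)\eta(\|b\|+\|A\|_E\|x\|)$. The vector $(P^T-I)(0;r)$ lies in the span of the $v_k$, whence

$$P_{22}^Tr-r=-QP_{21}^Tr.$$

Since $A^Tr=0$, we also have

$$\|P_{21}^Tr\|=\|\tilde R^{-T}(P_{21}\tilde R-A)^Tr\|\le(1+1.2\beta)\eta\kappa\|r\|.$$

Using (6.2), which implies $\|Q\|\le1+1.2\beta$, we obtain

$$\|\bar x-x\|\le(1+1.2\beta)^2\eta\|A^+\|\chi,\qquad\|\bar r-r\|\le(1+1.2\beta)^2\eta\chi.$$

Finally, $(1+1.2\beta)^2(1+4\beta)\le1+7\beta$ for $\beta\le1/40$. ∎

## 8. Attainability of the bounds.

The following examples use actual rounding to nearest, with any rule for ties. In each of them $m,n$ are fixed and $t\to\infty$.

We say that a factor $f$ is *attained* if, for every $f'<f$, there are $t$-digit problems which converge to a problem of rank $n$ with nonzero right-hand side and satisfy

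$$\|\bar x-x\|\ge f'u\|A^+\|\chi$$

for all large $t$. For such problems $\beta\to0$. An attained factor is thus a lower bound for any factor that could replace $\varepsilon/u$ in (7.4). By (1.1), it is also a first-order lower bound for the backward error, measured either columnwise or in the Frobenius norm.

**THEOREM 3.**

(a) *For $m\ge n\ge3$, the factor $n-2$ is attained in every mode of computation listed in section 3.*

(b) *There are absolute constants $C_0,n_0$ such that, for $m\ge n\ge n_0$, the factor*

$$\frac m{2\pi}(\ln n-2\ln\ln n-C_0)$$

*is attained in single precision with left-to-right summation.*

(c) *Let $m\ge2n\ge8$, and use single precision with left-to-right summation. For every sufficiently large $t$ there is a problem of rank $n$ for which the columnwise backward error of $\bar x$ is at least $m\sqrt n\,u/310$. Here $\kappa$ is not restricted.*

Auxiliary letters are given new meanings in each example. All three examples use the familiar loss of a small term in a sum. If $\sigma$ is a power of two and $z$ is a floating point number, then

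$$\mathrm{fl}(z+\xi)=z\quad\text{if }|z|>\sigma,\ |\xi|<u\sigma,\quad\text{or if }|z|\ge\sigma,\ |\xi|<u\sigma/2. \tag{8.1}$$

Fix a dyadic rational $\vartheta\in(0,1)$ and put

$$\mu=2^{-\lfloor t/3\rfloor},\qquad\nu=\vartheta u/\mu.$$

Then $\mu\nu=\vartheta u$, $\nu=o(\mu)$, $u=o(\nu)$ and $\nu^2=o(u)$.

*Proof of* (a). Let $p=n-2$, let $\lambda\le1$ be a fixed power of two, and put

$$\mathbf 1=e_1+\dots+e_p,\qquad g=e_{n-1}-e_n,\qquad w=(1+2u)(e_{n-1}+e_n).$$

Take

$$a_k=2\lambda(e_k+\nu g)\ \ (k\le p),\qquad a_{n-1}=w+\mu\mathbf 1,\qquad a_n=\lambda g,\qquad b=w-\mu\mathbf 1.$$

The system is compatible, with $x_k=-\mu/\lambda$ for $k\le p$, $x_{n-1}=1$ and $x_n=2p\vartheta u/\lambda$. We show that $\bar x_n=o(u)$.

A rounded subtraction of $\xi$ changes a floating point number by at most $2|\xi|$. By induction, the multipliers among the first $p$ columns are therefore $O(\nu^2)$, and $\bar q_k'=a_k+O(\nu^2)$ for $k\le p$.

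Consider the columns $a_{n-1}$ and $b$. We claim that before step $k\le p+1$ their entries $1,\dots,k-1$ are $O(\nu)$, their entries $k,\dots,p$ are $\pm\mu+O(\nu)$, and their entries $n-1,n$ are exactly $1+2u$. If this holds for some $k\le p$, the next multipliers are $\pm\mu/(2\lambda)+O(\nu)$. The corrections in rows $n-1,n$ then have modulus $(\vartheta+o(1))u$ and are lost by (8.1). The claim follows for $k+1$.

At step $n-1$ the multiplier for $b$ is consequently $1+O(u)$. The resulting vector has two equal entries of size $O(u)$ in rows $n-1,n$, and its other entries are $O(\nu)$. All multipliers for $a_n$ are $O(\nu)$, so $\bar q_n'=\lambda g+O(\nu)$. The last computed inner product is thus $O(\nu^2)$, and $\bar x_n=o(u)$.

The limiting matrix has orthogonal columns, $\|A^+\|\to1/(\sqrt2\lambda)$, and $\chi\to2\sqrt2+O(\lambda^2)$. Hence

$$\lim_{t\to\infty}\frac{|\bar x_n-x_n|}{u\|A^+\|\chi}=p\vartheta\,(1+O(\lambda^2)).$$

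Take $\lambda$ small and $\vartheta$ close to one. ∎

*Proof of* (b). Put

$$p=4\Big\lfloor\frac n{4\ln n}\Big\rfloor,\quad N=p+\Big\lceil\frac n{\ln^2n}\Big\rceil,\quad L=m-1-2N,\quad\ell=\frac{\ln(N-p)}{2\pi}-\frac12.$$

For large $n$ these numbers are positive and $p+2\le n$. We first construct a problem with $m-1$ rows and $n-1$ columns, and afterwards border it.

Let $B$ be the prolate matrix [8] of order $N$,

$$b_{kl}=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos((k-l)\theta)\,d\theta .$$

Parseval's identity gives $0\le B\le I$. The columns $g_1,\dots,g_N$ of

$$\big(B^{1/2};\ 0_{L\times N};\ (I-B)^{1/2}\big)$$

are orthonormal. Let $\mathbf 1$ have ones in the $L$ middle rows and zeros elsewhere. Let $\tau_1,\tau_2,\dots$ be the periodic sequence $1,1,-1,-1,\dots$, and put $w=N^{-1/2}\sum_{k\le N}\tau_kg_k$.

Remove from $w$ its components along $g_1,\dots,g_{k-1}$ and form the inner product with $g_k$. The partial sum over the first $N$ rows is

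$$s_k=\frac1{\sqrt N}\sum_{l\ge k}b_{kl}\tau_l=\frac1{\sqrt N}\Bigg(\frac{\tau_k}2+\frac{\tau_{k+1}}\pi\sum_{\substack{1\le d\le N-k\\ d\text{ odd}}}\frac1d\Bigg).$$

For $k\le p$ the last sum exceeds $\frac12\ln(N-p)$, so $|s_k|>\ell/\sqrt N$.

Fix a small power of four, $\sigma$, and put $\lambda=\sigma\sqrt N/\ell$. With $\mathrm{fl}$ denoting entrywise rounding, take

$$a_k=\mathrm{fl}(\lambda g_k)+\sigma\nu\mathbf 1\ \ (k\le p),\qquad a_{p+1}=\mathrm{fl}(w)+\mu\mathbf 1,\qquad b=\mathrm{fl}(w)-\mu\mathbf 1.$$

For the remaining columns, choose fixed orthonormal vectors orthogonal to $g_1,\dots,g_p,w$, multiply them by $\sigma$, and round. Since $N>p$, the limiting matrix $A_0$ has full column rank. All computed quantities, including partial sums, therefore converge to those of the exact computation on $(A_0,w)$. In particular, $x$ and $\bar x$ tend to $e_{p+1}$.

The multipliers among the first $p$ columns tend to zero. Hence the middle entries of $\bar q_k'$, $k\le p$, are $\sigma\nu(1+o(1))$. During the first $p$ steps, the middle entries of the columns originating from $a_{p+1}$ and $b$ remain $\pm\mu(1+o(1))$, since their multipliers are bounded.

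In the inner product of $\bar q_k'$ with either of these two columns, the sum over the first $N$ rows tends to $\lambda s_k$, whose modulus exceeds $\sigma$. The next $L$ terms have modulus $(\vartheta+o(1))u\sigma$. By (8.1), *all the middle terms are lost*. The two columns initially agree outside the middle rows. By induction they continue to do so and receive identical multipliers. Thus

$$y_k=r_{k,p+1},\qquad k\le p.$$

In (5.6) we can take $\rho=1.03nu$, since the inner products there have length at most $n$. As $\bar x\to e_{p+1}$ and $|y_k|\to N^{-1/2}$, it follows for large $t$ that

$$|(R(\bar x-e_{p+1}))_k|\le4nu/\sqrt N,\qquad k\le p. \tag{8.2}$$

On the other hand, $x-e_{p+1}=-2\mu A^+\mathbf 1$. By (4.1), (4.2) and (6.2), we have $A=QR+O(u)$ and $Q^TQ=I+O(u)$. Hence $RA^+=Q^T+O(u)$, and for $k\le p$

$$(R(x-e_{p+1}))_k=-2\mu q_k^T\mathbf 1+o(u)=-2\vartheta L\ell u/\sqrt N+o(u). \tag{8.3}$$

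Row $k$ of $R$ tends to $\lambda e_k^T+N^{-1/2}\tau_ke_{p+1}^T$, and $\bar x-x=O(u)$ by Theorem 2. Combine (8.2) and (8.3) and sum over $k\le p$, noting that $\sum_{k\le p}\tau_k=0$. With $v=e_1+\dots+e_p$ we obtain

$$\lambda v^T(\bar x-x)\ge\frac{2pu}{\sqrt N}(\vartheta L\ell-2n)+o(u). \tag{8.4}$$

Now pass to the $m\times n$ problem

$$\hat A=\begin{pmatrix}\sigma&\sqrt\sigma\,v^T\\0&A\end{pmatrix},\qquad\hat b=(0;b).$$

The first step clears the first row exactly, and the later steps are those just described. The new unknown and its computed value are

$$x_0=-\sigma^{-1/2}v^Tx,\qquad\bar x_0=-\sigma^{-1/2}v^T\bar x+o(u).$$

The rounding error here is $o(u)$ because $\bar x_k\to0$ for $1\le k\le p$. Furthermore

$$\hat A^+\to\begin{pmatrix}\sigma^{-1}&-\sigma^{-1/2}v^TA_0^+\\0&A_0^+\end{pmatrix},\qquad v^TA_0^+=\lambda^{-1}\sum_{k\le p}g_k^T .$$

As $\sigma\to0$ the diagonal blocks are $O(1/\sigma)$, so this limit has norm $\sigma^{-1/2}\lambda^{-1}\sqrt p\,(1+O(\sqrt\sigma))$. For the bordered problem, $\chi\to2+O(\sigma)$. Taking $\sigma$ small and $\vartheta$ close to one in (8.4), we conclude that

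$$\sqrt{p/N}\,(L\ell-2n)$$

is attained. Uniformly for $m\ge n$, both $p/N$ and $L/m$ are $1-O(1/\ln n)$, while $2\pi\ell\ge\ln n-2\ln\ln n-\pi$. This proves (b). ∎

*Proof of* (c). Take $\vartheta=1/4$, so that $\nu$ is a power of two. Put

$$N=\lfloor n/2\rfloor-1\ge n/5,\qquad L=m-n-N\ge m/4.$$

Name the coordinate vectors, in the order of the rows,

$$f_1,\dots,f_N,\ f_0,\ (L\text{ middle rows}),\ f_0',\ z_1,\dots,z_N,\ f_N',\dots,f_1'.$$

If $n$ is odd, one row remains. Its coordinate vector is used as the last column of $A$ and has no effect on the rest of the computation. Let $\mathbf 1$ again indicate the middle rows, and put

$$g_k=f_k-f_k',\qquad h_k=f_k+f_k',\qquad\tau_k=(-1)^{k-1},$$

$$p_k=h_0+z_k+\tau_k\nu\mathbf 1+\nu\sum_{i>k}h_i,\qquad a=N\nu\mathbf 1+\sum_{k=1}^N(1+2\tau_k)z_k .$$

The first $2N+2$ columns of $A$, and the right-hand side, are

$$g_1,\ g_1+u^2p_1,\ \dots,\ g_N,\ g_N+u^2p_N,\ a,\ g_0;\qquad b=g_0+\mu\mathbf 1.$$

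Since $g_k$ and $p_k$ have disjoint supports, all entries are floating point numbers for large $t$.

The matrix has rank $n$. Indeed, the $g_i$ are orthogonal to each other, to the $p_k$ and to $a$, and the rows $z_k$ show that the $p_k$ are independent. A representation of $a$ by the $p_k$ would have coefficients $1+2\tau_k$. Their sum is positive, contradicting the zero entry of $a$ in row $f_0$.

We claim that the first $2N$ computed vectors $\bar q'$ are exactly

$$g_1,\ u^2p_1,\ \dots,\ g_N,\ u^2p_N.$$

Assume this for the pairs $i<k$. The column $g_k$ has zero computed inner product with all of them, and $g_k+u^2p_k$ has support disjoint from that of $g_i$. In the inner product of $u^2p_i$ with $g_k+u^2p_k$, the first and last nonzero terms are $u^2\nu$ and $-u^2\nu$. The terms between them have modulus at most $u^4$ and are lost. Thus the only nonzero multiplier for this column is the multiplier $1$ for $g_k$, and the claim follows.

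Before the $k$th pair is applied, the column $a$ has become exactly $a-\sum_{i<k}\tau_ip_i$. To verify the induction step, note that the computed inner product of this vector with $g_k$ is zero. Its inner product with $p_k$ consists of integer terms with sum $3\tau_k$ and terms of size $O(\nu^2)=o(u)$. By (8.1), each computed partial sum equals the sum of the integer terms so far if that sum is nonzero, and is $o(u)$ otherwise. The result is therefore $3\tau_k$. Likewise $\mathrm{fl}(p_k^Tp_k)=3$. Scaling by $u^2$ causes no error, so $\tau_kp_k$ is subtracted exactly.

The final vector $a-\sum_k\tau_kp_k$ has zero middle entries. Like all its predecessors, it has equal entries in rows $f_0,f_0'$. All multipliers for the column $g_0$ therefore vanish. The first $2N+1$ multipliers for $b$ vanish too, because

$$\mathrm{fl}(p_k^Tb)=\mathrm{fl}(1+\tau_ku/4+\dots+\tau_ku/4-1)=0.$$

It follows that $\bar x=e_{2N+2}$ and $b-A\bar x=\mu\mathbf 1$.

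Suppose that $\bar x$ is exact for a columnwise perturbation of relative size $\varepsilon\le m\sqrt n\,u$. The perturbed residual $\tilde r=\mu\mathbf 1+\delta b-\delta a_{2N+2}$ tends to zero and is orthogonal to $a+\delta a$. Hence

$$NLu/4=\mu a^T\mathbf 1\le\varepsilon\|a\|\big(\|b\|+\sqrt2+\|\tilde r\|\big)\le\big(6\sqrt{2N}+o(1)\big)\varepsilon.$$

For large $t$ this gives $\varepsilon\ge L\sqrt N\,u/34\ge m\sqrt n\,u/310$. ∎

## 9. Conclusions.

With double precision accumulation and full numerical rank, the factor $2n^{3/2}$ of [2] can be replaced, to first order in $u$, by $n+\frac12\ln n+8$. No factor below $n-2$ is possible. By (3.3), pairwise summation in single precision has the same leading term whenever $\log m=o(\sqrt n)$.

With left-to-right summation in single precision and full numerical rank, *the best first-order factor is*

$$(1+o(1))\,\frac{m\ln n}{2\pi}\qquad(n\to\infty),$$

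*uniformly for $m\ge n$.* The logarithm grows so slowly that $\varepsilon_2<10mu$ for all $n\le10^5$. Some condition on $A$ is necessary for this result: without one, Theorems 1 and 3(c) show that the worst case has order $m\sqrt n$ for $m\ge2n$.

The examples settle the leading terms in the first two rows of the table in section 1, but not the terms of lower order. We have also bounded only the forward error of $\bar r$, and do not assert that it is the exact residual of the perturbed problem in Theorem 2.
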